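\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{result}{Main theoretical result}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lalg}{\lambda_{\mathrm{alg}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Subspace clustering in high dimensions:\\ A hard phase from partite planted clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a mixture of $k$ Gaussians whose means are supported on a fixed fraction $\rho$ of $d$ features, with $n\sim\alpha d$ samples. For small $\rho$, clustering is statistically possible far below the spectral threshold $\lalg$, and it has been conjectured to be computationally hard there. At fixed $\rho$ this gap is only a constant factor, so reductions that lose a logarithm say nothing about it. We give a reduction that loses only a constant. Assume the partite planted clique conjecture, for cliques of size $o(\sqrt N)$ and non-uniform algorithms. Then for every $T$, $k$ and $\alpha$ there is $c>0$, independent of $\rho$, such that no algorithm running in time $O(d^T)$ clusters better than chance at signal-to-noise ratios $\lambda\le c\,\lalg$. A hard phase for such algorithms therefore exists at every small fixed $\rho$. The result holds for rectangular spiked matrices of any fixed rank, with a constant that is uniform over a class of centred priors containing all bounded and Gauss--Bernoulli laws. A second reduction loses an arbitrarily small amount of signal. Under a block-sparse version of the conjectured $\sqrt n$ sparsity barrier, it gives hardness for all polynomial-time algorithms and all $\lambda<\lalg$.
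\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

There are two main accounts of why sparse clustering is difficult. Statistical physics treats a fixed fraction of informative features. It computes sharp thresholds, and calls a phase \emph{hard} when inference is possible but approximate message passing (AMP) fails. Average-case complexity treats a vanishing fraction of informative features. It rules out all efficient algorithms under an assumption such as planted clique, but usually locates thresholds only up to logarithmic factors. Pesce, Loureiro, Krzakala and Zdeborov\'a \cite{PLKZ} computed the phase diagram in the first regime and conjectured that its hard phase defeats every polynomial-time algorithm. They reconciled this with the algorithms known for at most $\sqrt n$ informative features by observing that the two regimes are different. We show that hardness passes from the second regime to the first.

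%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model \& setting}
\label{sec:model}

Fix $k\ge2$, positive cluster weights $p=(p_1,\dots,p_k)$ summing to one, and $\rho\in(0,1]$. Put $s=\rho d$. The data are the rows of
\begin{equation}
X=\sqrt{\lambda/s}\;\mathsf U\mathsf V^\top+W\in\R^{n\times d},
\label{eq:gmm}
\end{equation}
where the three random matrices are independent. The entries of $W$ are i.i.d.\ $\cN(0,1)$. The rows of $\mathsf U$ are i.i.d.\ and equal $e_c-p$ with probability $p_c$. The rows of $\mathsf V$ are i.i.d.\ with law $\rho\,\cN(0,I_k)+(1-\rho)\delta_0$. We let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$ and all other parameters fixed. The \emph{balanced} case $p_c=1/k$ is the model of \cite{PLKZ}, transposed.

Let $\sigma^2$ be the largest eigenvalue of $\mathrm{diag}(p)-pp^\top$. The spectral threshold \cite{BBP,BGN} is
\[
\lalg=\frac1{\sigma^2\sqrt\alpha},
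\]
which is $k/\sqrt\alpha$ in the balanced case.

Our first reduction applies to the more general spiked model
\begin{equation}
X=\sqrt{\beta/d}\;UV^\top+W,
\label{eq:spiked}
\end{equation}
in which the rows $u_\nu$ of $U$ and $v_i$ of $V$ are drawn independently from priors $P_u$ and $P_v$ on $\R^r$. We write $\PP_\beta$ for the law of $(U,V,X)$. A prior is \emph{admissible} if it has mean zero and covariance at most $I_r$, can be sampled in constant time, and is a mixture of possibly degenerate Gaussians with uniformly bounded means and covariances. The last condition allows every bounded law and every Gauss--Bernoulli law.

Model \eqref{eq:gmm} is of this form with $r=k-1$. Identify $\one^\perp\subset\R^k$ with $\R^r$, put $U=\mathsf U/\sigma$, and let $V$ be the projection of $\mathsf V/\sqrt\rho$ on $\one^\perp$. Then
\begin{equation}
P_v=\rho\,\cN(0,I_r/\rho)+(1-\rho)\delta_0,\qquad \beta=\sigma^2\lambda,\qquad \lambda/\lalg=\beta\sqrt\alpha .
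\label{eq:dictionary}
\end{equation}

An algorithm that maps $X$ to a unit vector $w\in\R^n$ achieves \emph{positive correlation} if, for some $\delta>0$,
\begin{equation}
\PP_\beta\big(\|U^\top w\|\ge\delta\sqrt n\big)\ge\delta\qquad\text{for infinitely many }d.
\label{eq:corr}
\end{equation}
In the balanced model this is equivalent to beating the mean-squared error of the trivial estimator by a constant (App.~\ref{app:stat}). When we are given such an algorithm, all limits are taken along the values of $d$ in \eqref{eq:corr}. Algorithms may be randomized. As is customary for reductions to Gaussian problems \cite{BBH}, we treat real arithmetic and sampling as exact.

Our {\bf main contributions} are the following.
\begin{itemize}[wide=1pt,noitemsep]
\item We reduce partite planted clique, with a clique of size $O(\sqrt{\beta N})$, to positive correlation in \eqref{eq:spiked}. The implied constant depends on $r$ and $\alpha$, and not on the priors or on $\delta$.
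\item Under the partite planted clique conjecture, we deduce that algorithms running in time $O(d^T)$ improve on $\lalg$ by at most a factor depending on $T$, $k$ and $\alpha$. The statistical threshold tends to zero with $\rho$, so these algorithms have a hard phase at fixed parameters.
\item We reduce a block-sparse mixture with about $d^\gamma$ informative features, $0<\gamma<1$, to \eqref{eq:gmm}, with an arbitrarily small loss in $\lambda$. An efficient algorithm at any point below $\lalg$ would thus break the $\sqrt n$ barrier for that mixture.
\end{itemize}

\paragraph{Related works:}
The phase diagram of \eqref{eq:gmm} was obtained in \cite{PLKZ}, following the dense case \cite{LDB}. Rigorous statistical bounds for related models are in \cite{BMV}, and \cite{GMZ} reviews the question of whether hard phases are really hard. At fixed parameters, the evidence comes from restricted classes of algorithms. These include first-order methods \cite{CMW} and, in the spiked Wigner model, low-degree polynomials \cite{MW,SW,Li}, most recently of every degree $o(n)$ \cite{FJSW}. Low-degree bounds for sparse clustering appear in \cite{LWB,EGV,TWZ}.

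Reductions from planted clique to sparse PCA, biclustering and sparse mixtures were developed in \cite{BR,MaWu,BBH,BB19,BB20}, and reductions between spiked models in \cite{BH}. The closest work to ours is that of Brennan and Bresler \cite{BB20}. We use their partite conjecture. We also use their idea of spreading each planted vertex along a column of a design matrix, possibly a random one, and then completing the noise covariance. Their reduction first turns edges into Gaussians by a rejection kernel \cite{MaWu,BBH}, which costs a factor $\sqrt{\log N}$ in amplitude. In \eqref{eq:gmm} this would give hardness only for $\lambda=O(1/\log d)$, which at fixed $\rho$ lies in the statistically impossible phase. To our knowledge, no earlier reduction from a planted clique assumption reaches the hard phase of \eqref{eq:gmm}. Nagda and Wein \cite{NW} note, for the spiked Wigner model, that existing reductions also stop short of the sharp spectral threshold.

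%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main theoretical results}
\label{sec:results}

\paragraph{Hardness from planted clique:}
In \emph{partite planted clique}, $N=K\ell$ vertices are divided into $K$ known parts of size $\ell$. Under the null hypothesis the graph is $G(N,1/2)$. Under the alternative, one uniformly random vertex is chosen in each part, and these $K$ vertices are made into a clique. A sequence of tests \emph{solves} a testing problem if both error probabilities tend to zero.

\begin{conjecture}[Partite planted clique \cite{BB20}, non-uniform form]
\label{conj:pc}
Along any sequence of sizes with $K\to\infty$ and $K=o(\sqrt N)$, no test with polynomial running time and advice solves partite planted clique.
\end{conjecture}

Our first result does not assume this conjecture.

\begin{result}
\label{res:reduction}
Let $P_u,P_v$ be admissible priors on $\R^r$ and let $\beta>0$. Suppose that an algorithm $\cA$ achieves positive correlation in \eqref{eq:spiked}. Then partite planted clique is solved along a sequence of sizes with $N=\Theta(d)$ and with a clique size that tends to infinity and is at most
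\[
250\,r\sqrt{\max(1,\alpha)\,\beta N}.
\]
The test makes $\lceil\log d\rceil$ calls to $\cA$ and $O(d^6)$ other operations.
\end{result}

\begin{result}
\label{res:hard}
Assume Conjecture~\ref{conj:pc}. For all $T$, $r$ and $\alpha$ there is $\beta_0>0$ with the following property. For all admissible priors on $\R^r$ and all $0<\beta\le\beta_0$, no algorithm running in time $O(d^T)$ achieves positive correlation in \eqref{eq:spiked}.

In particular, there is $c=c(T,k,\alpha)>0$ such that, for all $\rho$, all weights $p$ and all $0<\lambda\le c\,\lalg$, no such algorithm achieves positive correlation in \eqref{eq:gmm}.
\end{result}

\begin{proof}[Proof from Result~\ref{res:reduction}]
Put $T'=\max(T,6)+1$. We claim that there is $\varepsilon>0$ such that no sequence of sizes with $K\to\infty$ and $K\le\varepsilon\sqrt N$ is solved in time $N^{T'}$. Otherwise, for each $j$ we could choose one size with $j\le K\le\sqrt N/j$, larger than those already chosen, and a test for it with time $N^{T'}$ and errors below $1/j$. These tests together would contradict Conjecture~\ref{conj:pc}. Now take $\beta_0=\varepsilon^2/(250^2r^2\max(1,\alpha))$ and apply Result~\ref{res:reduction}. The second statement follows from \eqref{eq:dictionary}.
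\end{proof}

The important point is that $c$ does not depend on $\rho$. It does depend on $T$, as one expects from this assumption: cliques of size $\varepsilon\sqrt N$ can be found in time $N^{O(\log(1/\varepsilon))}$ \cite{AKS}.

\paragraph{Hardness up to the spectral threshold:}
The \emph{block-sparse mixture} is \eqref{eq:spiked} with the labels of \eqref{eq:gmm}, with $\beta=\sigma^2\lambda$, and with $V$ replaced by the following matrix $V_0$. The $d=K\ell$ features are divided into $K$ known blocks, and each block into $\ell/r$ known \emph{cells} of $r$ features. Independently in each block, one uniformly random cell carries the matrix $\sqrt\ell\,O$, where $O$ is a Haar orthogonal $r\times r$ matrix. All other rows of $V_0$ are zero. Thus $V_0^\top V_0=dI_r$, and there are $s=rK$ informative features. For two clusters, the mean simply has one non-zero entry in each block, with a random sign.

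\begin{result}
\label{res:sharp}
Fix $k,p,\alpha,\rho$, numbers $0<\lambda<\lambda'$, and $\gamma\in(0,1)$. Suppose that $\cA$ achieves positive correlation in \eqref{eq:gmm} at $\lambda$. Then there is a sequence of block-sparse mixtures at $\lambda'$, with $n$ samples, $(1+o(1))d$ features and $s=\Theta(d^\gamma)$, in which the set of informative features can be recovered exactly with probability $1-o(1)$. The procedure makes $\lceil\log d\rceil$ calls to $\cA$ and polynomially many other operations. On pure noise it returns the empty set with probability $1-o(1)$.
\end{result}

For a uniformly random support, detection below the spectral threshold is believed to be hard when $s\gg\sqrt n$ \cite{DKWB,LWB}. We need the block-sparse version of this belief, which we formulate here.

\begin{conjecture}
\label{conj:block}
For all $k,p,\alpha$ and $\lambda<\lalg$ there is $\gamma\in(1/2,1)$ such that no test with polynomial running time and advice distinguishes the block-sparse mixture with $s=\Theta(d^\gamma)$ from pure noise, with vanishing errors along an infinite sequence of sizes.
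\end{conjecture}

By Result~\ref{res:sharp}, Conjecture~\ref{conj:block} implies that no polynomial-time algorithm achieves positive correlation in \eqref{eq:gmm} for any $\rho$ and any $\lambda<\lalg$. This is the hardness statement conjectured in \cite{PLKZ}. Low-degree evidence for Conjecture~\ref{conj:block} is given in App.~\ref{app:stat}. We do not know whether it follows from Conjecture~\ref{conj:pc}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reconstruction limits for sparse clustering}
\label{sec:limits}

To place these results in the phase diagram we need a rigorous upper bound on the statistical threshold. A standard union bound, given in App.~\ref{app:stat}, yields the dependence on $\rho$ predicted in \cite{PLKZ}.

\begin{proposition}
\label{prop:it}
There is a universal constant $C_0$ such that, in the balanced model with $\rho$ small enough in terms of $\alpha$, exhaustive search achieves positive correlation whenever $\lambda\ge C_0\sqrt{\rho\log(e/\rho)}\,\lalg$.
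\end{proposition}

Fix $k$, $\alpha$ and $T$, take $c<1$ as in Result~\ref{res:hard}, and let $\rho$ be a small constant. The balanced model then has the following regions.
\begin{description}[wide=1pt]
\item[Hard phase under planted clique:] If $C_0\sqrt{\rho\log(e/\rho)}\le\lambda/\lalg\le c$, clustering is statistically possible, and Conjecture~\ref{conj:pc} rules out time $O(d^T)$. The ratio of the two endpoints diverges as $\rho\to0$.
\item[Rest of the hard phase:] If $c<\lambda/\lalg<1$, clustering is still statistically possible. Conjecture~\ref{conj:block} rules out all polynomial-time algorithms here and in the previous region.
\item[Easy phase:] If $\lambda>\lalg$, principal component analysis achieves positive correlation \cite{BGN}.
\end{description}

Under Conjecture~\ref{conj:pc}, the exponent of any algorithm that comes within a constant factor of the statistical threshold must therefore diverge as $\rho\to0$. Result~\ref{res:reduction} also transfers quantitative assumptions. If partite cliques of size at most $\varepsilon\sqrt N$ require time $N^{\Omega(\log(1/\varepsilon))}$, then such an algorithm requires time $d^{\,\Omega(\log(1/\rho))}$.

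The effect of unequal weights was left open in \cite{PLKZ}. Since $c$ does not depend on $p$, imbalance alone creates a gap. Take two clusters with dense means, $\rho=1$, and $\lambda=c\,\lalg$. Conjecture~\ref{conj:pc} rules out time $O(d^T)$, while exhaustive search achieves positive correlation once the smaller weight is a small enough constant (App.~\ref{app:stat}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{From planted clique to the algorithmic threshold}
\label{sec:reduction}

This section proves Result~\ref{res:reduction}. From now on, constants in $O(\cdot)$ and constants named $C$ may depend on all fixed parameters, including the priors. They affect only how large $d$ must be. We use $\|\cdot\|$ for Euclidean and operator norms.

We will use the following bound \cite[Cor.~3.12 and Rem.~3.13]{BvH}. Let $M$ have at most $m$ rows and columns, and independent centred entries bounded by $b$. Suppose that the variances sum to at most $\varsigma^2$ in each row and each column. Then $\PP(\|M\|\ge4\varsigma+t)\le2m\exp(-c_1t^2/b^2)$ for a universal $c_1>0$. If the entries are uniformly sub-Gaussian instead of bounded, truncating them at $\log m$ gives
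\begin{equation}
\|M\|\le4\varsigma+2\log^2m\qquad\text{with probability }1-m^{-\omega(1)} .
\label{eq:norm}
\end{equation}

\paragraph{The idea:}
Let $\varphi$ be the standard normal density. A random map that sends a fair bit to $\varphi$ must send the bit $1$ to a density at most $2\varphi$. No non-trivial translate of $\varphi$ satisfies this bound, and approximating one is the source of the usual logarithm. A Gaussian of \emph{smaller variance} can satisfy it. Let $\varphi_1$ be the density of $\cN(1/2,3/4)$. Then
\[
\sup\varphi_1/\varphi=2\sqrt{e/3}<2 .
\]
We can thus keep a constant mean on the clique, at the price of a wrong variance on its entries. We hide this defect with random partitions of the samples and of the features. The output is then contiguous to the spiked model, which is enough once the success probability of $\cA$ has been raised to $1-o(1)$.

\paragraph{The reduction:}
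Put
\[
\kappa=2\cdot10^4\,r^2\max(1,\alpha)\,\beta,\qquad
K=\Big\lceil\sqrt{2\kappa\max(n,d)}\Big\rceil,\qquad
\ell=\Big\lceil\sqrt{2\max(n,d)/\kappa}\Big\rceil .
\]
We use a graph with $3K$ parts of size $\ell$, so $N=3K\ell$. Its clique has size $3K=(1+o(1))\sqrt{3\kappa N}$, which is within the bound of Result~\ref{res:reduction}. Divide the parts into three families of $K$ parts, with vertex sets $\mathcal R$, $\mathcal C$ and $\mathcal T$, each identified with $[K]\times[\ell]$. The test is Algorithm~\ref{alg:red}.

\begin{algorithm}[t]
\caption{Partite planted clique from an estimator $\cA$}
\label{alg:red}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Form $Y\in\R^{\mathcal R\times\mathcal C}$ with independent entries, drawn from $\varphi_1$ at edges and from $2\varphi-\varphi_1$ at non-edges.
\item Draw uniformly random maps $a:[n]\to[K]$ and $b:[d]\to[K]$. Draw independent vectors $\xi_{\nu j}\sim P_u$ for $\nu\in[n]$ and $j\in[\ell]$. For $q\in[r]$ define $A_q\in\R^{n\times\mathcal R}$ by
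\[
(A_q)_{\nu,(i,j)}=\one\{a(\nu)=i\}\,(\xi_{\nu j})_q .
\]
Define $B_q\in\R^{d\times\mathcal C}$ in the same way from $b$ and $P_v$. If one of these $2r$ matrices has norm above $5\sqrt\ell$, answer ``null''.
\item Let $\cL(M)=2\sqrt{2\beta/d}\,\sum_qA_qMB_q^\top$. Put $X=\cL(Y)+(I-\cL\cL^*)^{1/2}Z$, with $Z$ a standard Gaussian $n\times d$ matrix.
\item For $t\le\lceil\log d\rceil$, put $w_t=\cA\big((X+Z_t)/\sqrt2\big)$, with fresh standard Gaussian matrices $Z_t$.
\item Put $h_{t,q}=A_q^\top w_t/(5\sqrt\ell)$. For $z\in\mathcal T$, let $G_z\in\{\pm1\}^{\mathcal R}$ be its signed adjacency vector. Answer ``planted'' if $|\langle h_{t,q},G_z\rangle|\ge\log d$ for some $t,q,z$, and ``null'' otherwise.
\end{enumerate}
\end{algorithm}

Call the fibres of $a$ and $b$ \emph{groups}. Their expected sizes are at most $\ell/2$, so with probability $1-o(1)$ all of them have size at most $\ell$. Then \eqref{eq:norm} applies with $\varsigma^2=\ell$, and step 2 stops with probability $o(1)$. If it does not stop, the norm of $\cL$ with respect to the Frobenius inner product satisfies
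\[
\|\cL\|^2\le\frac{8\beta}d\,(25r\ell)^2=\frac12+o(1),
\]
so step 3 is well defined. This step takes $O(d^6)$ operations and dominates the cost.

\paragraph{The law of the output:}
Suppose that the clique is present, and condition on its position. Let $x\in\{0,1\}^{\mathcal R}$ and $y\in\{0,1\}^{\mathcal C}$ be its indicator vectors. Then $Y$ is Gaussian with mean $xy^\top/2$ and covariance $I-\Pi/4$, where $\Pi$ projects on the $K^2$ clique entries.

Let $U$ and $V$ have columns $A_qx$ and $B_qy$. If $J_i$ is the clique vertex in part $i$ of $\mathcal R$, then $u_\nu=\xi_{\nu,J_{a(\nu)}}$, and similarly for $V$. So $(U,V)$ has exactly the required prior law, and it is \emph{independent of} $\pi=(a,b)$.

Put $S=\sqrt{2\beta/d}\,UV^\top$. Let $S_{ij}$ agree with $S$ on $a^{-1}(i)\times b^{-1}(j)$ and vanish elsewhere. The map $\cL$ sends the basis matrix of the clique entry between parts $i$ and $j$ to $2S_{ij}$. Given the choices in step 2, it follows that
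\begin{equation}
X\sim\cN(S,\,I-\Delta_\pi),\qquad \Delta_\pi=\sum_{i,j\le K}S_{ij}\otimes S_{ij},
\label{eq:defect}
\end{equation}
where $M\otimes M$ is the operator $M'\mapsto\langle M,M'\rangle M$. Without $\Delta_\pi$, this would be the model $\PP_{2\beta}$. The next lemma, proved in App.~\ref{app:defect}, controls the difference.

\begin{lemma}
\label{lem:contig}
Suppose that the clique is present. Let $\mathbb Q$ be the law of $(U,V,X)$ above, with $X=0$ if step 2 stops. Then, uniformly over functions $f$ with values in $[0,1]$,
\[
\E_{\mathbb Q}f\le C\,(\E_{\PP_{2\beta}}f)^{1/2}+o(1).
\]
\end{lemma}

The lemma transfers events of probability $1-o(1)$, whereas $\cA$ may succeed only with probability $\delta$. Step 4 closes this gap, as we prove in App.~\ref{app:amplify}.

\begin{lemma}
\label{lem:amplify}
Let the priors be admissible, and suppose that $\cA$ satisfies \eqref{eq:corr} at $\beta$. Let $\beta'>\beta$, $\vartheta=\sqrt{\beta/\beta'}$ and $(U,V,X)\sim\PP_{\beta'}$. For $t\le\lceil\log d\rceil$, let $w_t$ be the output of an independent run of $\cA$ on $\vartheta X+\sqrt{1-\vartheta^2}\,Z_t$, with fresh standard Gaussian $Z_t$. Then $\max_t\|U^\top w_t\|\ge\delta\sqrt n/2$ with probability $1-o(1)$.
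\end{lemma}

\begin{proof}[Proof of Result~\ref{res:reduction}]
Each $h_{t,q}$ has norm at most one, and is computed without reading the edges between $\mathcal R$ and $\mathcal T$. Under the null hypothesis, Hoeffding's inequality and a union bound show that the test answers ``planted'' with probability $O(d\log d)\,e^{-(\log d)^2/2}=o(1)$.

Under the alternative, apply Lemma~\ref{lem:amplify} with $\beta'=2\beta$. Then apply Lemma~\ref{lem:contig} to the conditional probability, given $(U,V,X)$, that all runs fail. We find that with probability $1-o(1)$ some $t$ has $\|U^\top w_t\|\ge\delta\sqrt n/2$. The coordinates of $U^\top w_t$ are $5\sqrt\ell\,\langle h_{t,q},x\rangle$. Hence for some $q$,
\[
|\langle h_{t,q},x\rangle|\ge\frac\delta{10}\sqrt{\frac n{r\ell}}=\Omega(d^{1/4}).
\]
Fix a clique vertex $z\in\mathcal T$. Then $\langle h_{t,q},G_z\rangle$ is $\langle h_{t,q},x\rangle$ plus a sum of independent random signs with total variance at most one. So the test answers ``planted'' with probability $1-o(1)$.
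\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Large sparsity regime}
\label{sec:sparse}

The matrices $A_q$ and $B_q$ have independent entries and are far from orthogonal, which costs a constant factor. For Result~\ref{res:sharp} we need an almost orthogonal matrix that produces the Gauss--Bernoulli prior exactly. Spreading a sparse signal by an orthogonal map is the principle of reflection cloning \cite{BBH}. The exact match with the prior comes from the next lemma, proved in App.~\ref{app:design}. A \emph{cell} of a matrix is one of its consecutive groups of $r$ columns.

\begin{lemma}
\label{lem:design}
Fix $r$, $\rho\in(0,1]$ and $\varepsilon>0$. For $\ell$ divisible by $r$, one can sample in polynomial time a matrix $A\in\R^{\ell\times\ell}$ such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item in each fixed cell, the $\ell$ rows are i.i.d.\ with the law $P_v$ of \eqref{eq:dictionary};
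\item $\|A\|\le(1+\varepsilon)\sqrt\ell$ with probability $1-\ell^{-\omega(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Result~\ref{res:sharp}]
Choose $\sigma^2\lambda=\beta<\beta_1<\beta_2<\beta_3=\sigma^2\lambda'$. Put $\ell=r\lceil d^{1-\gamma}\rceil$, $K=\lceil d/\ell\rceil$ and $d_0=K\ell$. Let $X_0$ be the input, with $n$ rows and $d_0$ columns. With $\vartheta^2=\beta_2/\beta_3$ and a standard Gaussian matrix $Z$, form
\[
X_1=\vartheta X_0+\sqrt{1-\vartheta^2}\,Z,\qquad X_2=\sqrt{1-\vartheta^2}\,X_0-\vartheta Z .
\]
These matrices have independent noises and the same $(U,V_0)$, at strengths $\beta_2$ and $\beta_3-\beta_2$.

Let $A$ be block diagonal, with $K$ independent blocks from Lemma~\ref{lem:design}. Put $\Lambda^2=\ell\beta_2d/(\beta_1d_0)$. If $(1+\varepsilon)^2<\beta_2/\beta_1$, then $\|A\|\le\Lambda$ with probability $1-o(1)$. If this bound fails, return the empty set. Otherwise form
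\[
X=X_1A^\top/\Lambda+Z'\,(I-AA^\top/\Lambda^2)^{1/2}
\]
with a fresh standard Gaussian $Z'$. Given $(A,U,V_0)$, this is $\sqrt{\beta_1/d}\,UV^\top$ plus standard Gaussian noise, where $V=AV_0/\sqrt\ell$.

Each block of $V$ is one cell of the corresponding block of $A$, multiplied by an independent orthogonal matrix. Since $P_v$ is rotation invariant, the rows of $V$ are i.i.d.\ from $P_v$. Keeping the first $d$ features, we obtain $\PP_{\beta_1}$ up to $o(1)$ in total variation. Lemma~\ref{lem:amplify} now gives unit vectors $w_t$, one of which has $\|U^\top w_t\|\ge\delta\sqrt n/2$ with probability $1-o(1)$.

The vectors $w_t$ are independent of the noise in $X_2$, so
\[
X_2^\top w_t=\sqrt{(\beta_3-\beta_2)/d_0}\;V_0U^\top w_t+\cN(0,I_{d_0}).
\]
Return the cells on which one of these vectors has norm at least $\log d$. With probability $1-o(1)$, the noise has norm below $\log d$ on every cell for every $t$. For the successful $t$, the signal has norm $\Omega(\sqrt\ell)$ on every informative cell. So exactly the informative cells are returned. On pure noise, no cell is returned.
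\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Under the partite planted clique conjecture, sparse clustering has a hard phase at fixed sparsity for each fixed polynomial time bound. Neither sparsity nor imbalance lets such algorithms gain more than a constant factor over PCA. Under a block-sparse form of the $\sqrt n$ barrier, the hard phase extends exactly to $\lalg$ and holds for all polynomial-time algorithms.

Several questions remain. The constant in Result~\ref{res:hard} depends on $T$, $k$ and $\alpha$, so planted clique does not yet account for the growth of the gap with the number of balanced clusters. We use the partite structure to obtain exactly one label per sample, and we do not know whether ordinary planted clique suffices. We also use the conjecture for all cliques of size $o(\sqrt N)$, and not only for size $N^{1/2-\varepsilon}$. Finally, our results do not address the small region above $\lalg$, found in \cite{PLKZ}, where AMP has positive but suboptimal correlation.

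%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section*{Appendix}

\section{Hiding the variance defect}
\label{app:defect}

We prove Lemma~\ref{lem:contig} by a second moment computation over the partitions. Computations of this kind were used in \cite{HWX,BBH} to hide missing diagonal terms. Here the defect affects all $K^2$ planted entries. We first bound the overlap of two independent partitions.

\begin{lemma}
\label{lem:partitions}
Let $n=\Theta(K^2)$, and let $c_2,H,\theta,M$ be positive constants with $4c_2H^3n/K^2\le\theta$. Let $\omega_1,\dots,\omega_n\ge0$ satisfy $\sum_\nu e^{\theta\omega_\nu}\le Mn$. For independent uniformly random maps $a,a':[n]\to[K]$, put
\[
m_{ii'}=\sum_{\nu:\,a(\nu)=i,\;a'(\nu)=i'}\omega_\nu,\qquad \Gamma=\frac1n\sum_{i,i'}m_{ii'}^2 .
\]
Let $\mathcal B$ be the event that every group of $a$ has total weight at most $Hn/K$. Then $\E[e^{c_2\Gamma^2}\one_{\mathcal B}]=O(1)$, uniformly in the weights.
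\end{lemma}

\begin{proof}
Put $L=Hn/K$ and $\tau=\theta n/(2L)$. Both are of order $K$. On $\mathcal B$ we have $m_{ii'}\le L$ and $\sum m_{ii'}\le KL$, so $\Gamma\le H^2n/K$. The hypothesis on the constants then gives
\begin{equation}
c_2\Gamma^2\le\tau\Gamma/2\qquad\text{on }\mathcal B.
\label{eq:linearize}
\end{equation}

Let $g(m)=\exp\big(\theta\min(m,L)^2/(2L)\big)$. This function is nondecreasing, and $e^{\tau\Gamma}=\prod_{i,i'}g(m_{ii'})$ on $\mathcal B$. From $e^y\le1+ye^y$ we get
\[
g(m)\le1+\frac{\theta m^2}{2L}\,e^{\theta m/2}\le1+\frac CK\,e^{\theta m}.
\]
Each index falls in a given pair $(i,i')$ with probability $K^{-2}$, so
\[
\E e^{\theta m_{ii'}}=\prod_\nu\Big(1+\frac{e^{\theta\omega_\nu}-1}{K^2}\Big)\le e^{Mn/K^2}=O(1).
\]
When balls are thrown independently into bins, the indicators ``ball $\nu$ is in bin $(i,i')$'' are negatively associated \cite{DR}. Hence the expectation of a product of nonnegative nondecreasing functions of disjoint sets of these indicators is at most the product of the expectations. This gives
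\[
\E[e^{\tau\Gamma}\one_{\mathcal B}]\le(1+C/K)^{K^2}\le e^{CK}.
\]
Splitting according to whether $\Gamma\le t$ and using \eqref{eq:linearize}, we obtain
\[
\E[e^{c_2\Gamma^2}\one_{\mathcal B}]\le e^{c_2t^2}+e^{CK-\tau t/2}.
\]
A large enough constant $t$ makes the right side bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contig}]
Admissible priors are sub-Gaussian. By the law of large numbers, there are constants $\theta_0,M>0$ such that, with probability $1-o(1)$,
\begin{equation}
\sum_\nu e^{\theta_0\|u_\nu\|^2}\le Mn,\qquad\sum_ie^{\theta_0\|v_i\|^2}\le Md .
\label{eq:typical}
\end{equation}

Let $\eta>0$ be a small constant, chosen below. Give each row of $U$ or $V$ a weight equal to its squared norm. Call the row \emph{heavy} if its weight exceeds a constant $h$, and \emph{light} otherwise. Choose $h$ so that $\E[\|u\|^2\one\{\|u\|^2>h\}]\le\eta/2$, and likewise for $v$. Call $\pi=(a,b)$ \emph{regular} if every group of $a$ has total weight at most $2rn/K$ and heavy weight at most $\eta n/K$, and the same holds for $b$ with $d$ in place of $n$. The expected weights are at most half of these bounds, which are of order $\sqrt d$. By Bernstein's inequality, $\pi$ is regular with probability $1-o(1)$.

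The matrices $S_{ij}$ have disjoint supports. For regular $\pi$ it follows that
\[
\|\Delta_\pi\|=\max_{i,j}\|S_{ij}\|_F^2\le\frac{2\beta}d\cdot\frac{2rn}K\cdot\frac{2rd}K\le\frac{4\beta r^2}\kappa\le\frac14 .
\]
Redefine $\Delta_\pi=0$ when $\pi$ is not regular. Let $\mathbb Q'$ be the law of $(U,V,X)$ obtained by drawing $U$, $V$ and $\pi$ independently, and then $X\sim\cN(S,I-\Delta_\pi)$. By \eqref{eq:defect}, the laws $\mathbb Q$ and $\mathbb Q'$ are within $o(1)$ in total variation.

Fix $(U,V)$ satisfying \eqref{eq:typical}. Let $F$ be the conditional density of $X$ under $\mathbb Q'$ with respect to $\cN(S,I)$. With $\pi'$ an independent copy of $\pi$, a Gaussian integral gives
\[
\E_{\cN(S,I)}F^2=\E_{\pi,\pi'}\det(I-\Delta_\pi\Delta_{\pi'})^{-1/2}\le\E_{\pi,\pi'}\exp\Tr(\Delta_\pi\Delta_{\pi'}).
\]
The inequality holds because the eigenvalues of $\Delta_\pi\Delta_{\pi'}$ lie in $[0,1/16]$. Pairs in which $\pi$ or $\pi'$ is not regular contribute at most one in total.

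Suppose that both are regular, and write $S'_{i'j'}$ for the blocks of $S$ under $\pi'$. Let $m^u,\Gamma_u$ and $m^v,\Gamma_v$ be the quantities of Lemma~\ref{lem:partitions} for the weights of $U$ and of $V$. The inner product $\langle S_{ij},S'_{i'j'}\rangle$ is the sum of the squared entries of $S$ on the intersection of the two blocks. It is therefore at most $(2\beta/d)\,m^u_{ii'}m^v_{jj'}$, and
\[
\Tr(\Delta_\pi\Delta_{\pi'})=\sum_{i,j,i',j'}\langle S_{ij},S'_{i'j'}\rangle^2\le4\beta^2\,\frac nd\,\Gamma_u\Gamma_v .
\]

Let $\Gamma_1,\Gamma_2$ be the versions of $\Gamma_u$ that count only light and only heavy weights. Define $\Gamma_3,\Gamma_4$ from $\Gamma_v$ in the same way. Then $\Gamma_u\le2(\Gamma_1+\Gamma_2)$ and $\Gamma_v\le2(\Gamma_3+\Gamma_4)$, so $\Gamma_u\Gamma_v\le4\sum_{l\le4}\Gamma_l^2$. By H\"older's inequality, it suffices to bound
\[
\E\big[e^{c_2\Gamma_l^2}\,\one\{\pi\text{ regular}\}\big]\qquad\text{for }l\le4,\quad c_2=64\beta^2(\alpha+1).
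\]
For the heavy weights, apply Lemma~\ref{lem:partitions} with $\theta=\theta_0$ and $H=\eta$. Its hypothesis holds if $\eta$ is small enough, and this fixes $\eta$ and $h$. For the light weights, apply it with $H=2r$. These weights are at most $h$, so $\theta$ can be as large as needed, with $M=e^{\theta h}$.

Thus $\E F^2=O(1)$ uniformly on \eqref{eq:typical}. The lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Amplifying the success probability}
\label{app:amplify}

We prove Lemma~\ref{lem:amplify}. Adding noise and repeating is in the spirit of reverse hypercontractivity \cite{Borell} and of hardness self-amplification \cite{HS}. The difficulty is that fresh noise does not resample $U$ and $V$. We handle this with a Poincar\'e inequality for the unconditional law of the data. See \cite{CM} for Poincar\'e inequalities for mixtures.

\paragraph{One row:}
Let $u$ have an admissible prior, let $B$ be a matrix with $r$ columns and bounded norm, and let $z$ be standard Gaussian. We claim that $Bu+z$ satisfies $\Var g\le C\,\E\|\nabla g\|^2$, with $C$ independent of the number of rows of $B$.

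Its law is a mixture of Gaussians $\mu$ with bounded means and with covariances between $I$ and $CI$. Each $\mu$ satisfies the Gaussian Poincar\'e inequality. Each $\mu$ is also a product of a Gaussian on the range of $B$, which has dimension at most $r$, and a standard Gaussian on the orthogonal complement. Hence $\mu\ge c_3\mu_0$ for a constant $c_3>0$, where $\mu_0$ is uniform on the unit ball of the range and standard Gaussian on the complement. It follows that
\[
(\E_\mu g-\E_{\mu_0}g)^2\le\E_{\mu_0}(g-\E_\mu g)^2\le c_3^{-1}\Var_\mu g .
\]
So $\E_\mu(g-\E_{\mu_0}g)^2\le C\,\E_\mu\|\nabla g\|^2$. Averaging over $\mu$ proves the claim.

\paragraph{The whole matrix:}
For the analysis only, let $\widetilde U=U+\Xi$ with $\Xi$ an independent standard Gaussian matrix, and put $D=(X,\widetilde U)$. Let $g$ be a Lipschitz function of $D$ with values in $[0,1]$. Since $U$ and $V$ are independent, $\E[g|U]-\E g$ and $\E[g|V]-\E g$ are the projections of $g-\E g$ on two orthogonal subspaces. Their variances sum to at most $\Var g$, which is equivalent to
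\[
\Var g\le\E\Var(g|U)+\E\Var(g|V).
\]
With probability $1-o(1)$ we have $\|U\|\le2\sqrt n$ and $\|V\|\le2\sqrt d$. Given such a $V$, the rows of $D$ are independent and of the form treated above. Given such a $U$, the same is true of the columns of $X$, and $\widetilde U$ is an independent Gaussian matrix. Poincar\'e inequalities tensorize, so
\begin{equation}
\Var g\le C\,\E\|\nabla g\|^2+o(1).
\label{eq:poincare}
\end{equation}

\paragraph{Repetition:}
Put $f(D)=\PP\big(\|\widetilde U^\top w_1\|\ge0.9\,\delta\sqrt n\mid D\big)$. A single run sees the model at $\beta$, and $\Xi$ is independent of $w_1$. Hence $\E f\ge\delta-o(1)$, and the set $\mathcal G=\{f\ge\delta/2\}$ has probability at least $\delta/3$ for large $d$.

Fix $R>0$ and apply \eqref{eq:poincare} to $g=\min(1,\mathrm{dist}(D,\mathcal G)/R)$. Since $\Var g\ge\PP(g=0)\,\PP(g=1)$,
\begin{equation}
\PP\big(\mathrm{dist}(D,\mathcal G)\ge R\big)\le\frac{3C}{\delta R^2}+o(1).
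\label{eq:near}
\end{equation}

Suppose that $D$ is within distance $R$ of a point $D'\in\mathcal G$. Replacing $D'$ by $D$ changes $\|\widetilde U^\top w\|$ by at most $R$ for every unit vector $w$. On the input of $\cA$, it acts as a shift of $Z_1$ by a matrix $m$ with $\|m\|_F^2\le R^2/(1-\vartheta^2)$. By the Cauchy--Schwarz inequality, an event of probability $y$ has probability at least $y^2e^{-\|m\|_F^2}$ after such a shift. Given $D$, each run therefore satisfies $\|\widetilde U^\top w_t\|\ge0.9\,\delta\sqrt n-R$ with probability at least
\[
(\delta/2)^2e^{-R^2/(1-\vartheta^2)} .
\]
This is a positive constant, and the runs are independent given $D$. So one of the $\lceil\log d\rceil$ runs succeeds with conditional probability $1-o(1)$.

Finally, $\max_t\|\Xi^\top w_t\|\le\log d$ with probability $1-o(1)$. By \eqref{eq:near}, the conclusion of the lemma fails with probability at most $3C/(\delta R^2)+o(1)$. Since $R$ is arbitrary, the lemma follows.\qed

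\section{Building the design matrix}
\label{app:design}

We prove Lemma~\ref{lem:design}. Fix a small $\eta\in(0,\rho)$.

\paragraph{The pattern:}
For every odd prime $q$ there is a Paley conference matrix \cite{Paley}. It has order $q+1$, zero diagonal, entries $\pm1$ elsewhere, and orthogonal rows. In its $j$th tensor power, a fraction $(q/(q+1))^j$ of the entries of each row and column is non-zero. Taking $q>1/\eta$ and a suitable $j$, we obtain a matrix $D$ of constant order $m$, with entries in $\{0,\pm1\}$, such that
\[
DD^\top=m\rho_0I,\qquad\rho-\eta\le\rho_0<\rho .
\]
We may assume that $\ell=mb$ with $b$ divisible by $r$. Otherwise we build the matrix for the next such size and keep its first $\ell$ rows and columns.

\paragraph{The Gaussian entries:}
For $i\le m$, let $H_i$ be a Haar orthogonal $b\times b$ matrix. Let $\Sigma_i$ be block diagonal, with $r\times r$ blocks distributed as $(G^\top G)^{1/2}$ for a standard Gaussian $G\in\R^{b\times r}$. All these matrices and blocks are independent. By the polar decomposition, each cell of $H_i\Sigma_i$ is a standard Gaussian $b\times r$ matrix. Moreover $\|H_i\Sigma_i\|\le(1+\eta)\sqrt b$, except with exponentially small probability. Put
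\[
A_0=\rho^{-1/2}\,\mathrm{diag}(H_1\Sigma_1,\dots,H_m\Sigma_m)\,(D\otimes I_b),
\]
where $\otimes$ is now the Kronecker product. On the event just described, $\|A_0\|\le(1+\eta)\sqrt\ell$. Each cell of $A_0$ has a fixed set of $\rho_0\ell$ non-zero rows, and these rows are i.i.d.\ $\cN(0,I_r/\rho)$.

\paragraph{The support:}
Independently for each cell, draw $n_*\sim\mathrm{Bin}(\ell,\rho)$. If $n_*\ge\rho_0\ell$, choose $n_*-\rho_0\ell$ of its zero rows uniformly at random, and fill them with fresh $\cN(0,I_r/\rho)$ vectors. Otherwise, set $\rho_0\ell-n_*$ randomly chosen non-zero rows to zero. Finally, apply one uniformly random permutation to the rows of the whole matrix, and call the result $A$. In each cell, the support is a uniformly random set of binomial size, and the non-zero rows are i.i.d.\ Gaussian. This proves (i).

By Chernoff bounds, except with exponentially small probability, no row is set to zero, and each row and column receives at most $2\eta\ell$ new entries. Given their positions, the new entries are independent centred Gaussians of variance $1/\rho$. By \eqref{eq:norm}, they form a matrix of norm at most $5\sqrt{2\eta\ell/\rho}$ with probability $1-\ell^{-\omega(1)}$. Hence
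\[
\|A\|\le\big(1+\eta+5\sqrt{2\eta/\rho}\big)\sqrt\ell ,
\]
and a small enough $\eta$ gives (ii).\qed

\section{Statistical and low-degree bounds}
\label{app:stat}

\paragraph{Correlation and mean-squared error:}
In the balanced model, let
\[
\mathrm{MSE}(\hat{\mathsf U})=\frac1n\,\E\min_P\|\hat{\mathsf U}P-\mathsf U\|_F^2,
\]
where $P$ ranges over the $k\times k$ permutation matrices. The zero estimator has error $\|\mathsf U\|_F^2/n=(k-1)/k$.

Suppose that $\hat{\mathsf U}$ improves on this by $\varepsilon$. Then the projection of $\mathsf U$ on the column space of $\hat{\mathsf U}$ has expected squared Frobenius norm at least $\varepsilon n$. A random element of an orthonormal basis of that space therefore satisfies \eqref{eq:corr}.

Conversely, suppose that $w$ satisfies \eqref{eq:corr}. Take $\hat{\mathsf U}=t\sqrt n\,w(e_1-p)^\top$ with $t>0$. The vector $\mathsf U^\top w$ has coordinate sum zero, so its largest coordinate is at least $\|\mathsf U^\top w\|/(2k)$. Choosing $P$ accordingly gives
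\[
\mathrm{MSE}(\hat{\mathsf U})\le\frac{k-1}k-\frac{t\,\E\|\mathsf U^\top w\|}{k\sqrt n}+t^2,
\]
which improves on $(k-1)/k$ by a constant when $t$ is small.

\paragraph{Proof of Proposition~\ref{prop:it}:}
Let $y$ maximize $\|Xy\|$ over unit vectors with at most $2\rho d$ non-zero entries, and put $w=Xy/\|Xy\|$. A standard Gaussian $n\times m$ matrix has norm above $\sqrt n+\sqrt m+t$ with probability at most $e^{-t^2/2}$. A union bound over supports gives, with probability $1-o(1)$ and for a universal $C_1$,
\[
\|Wy\|\le\sqrt n+C_1\sqrt{\rho d\log(e/\rho)} .
\]
With probability $1-o(1)$, the normalized first column of $V$ is feasible and shows that $\|Xy\|^2\ge(1+\beta-o(1))n$. Therefore
\[
\sqrt{\beta/d}\,\|V\|\,\|U^\top w\|\ge\|Xy\|-\|Wy\|\ge\Big(\sqrt{1+\beta}-1-C_1\sqrt{\rho\log(e/\rho)/\alpha}-o(1)\Big)\sqrt n .
\]
For small $\rho$, the bracket is bounded below by a positive constant when $\beta\sqrt\alpha\ge3C_1\sqrt{\rho\log(e/\rho)}$. Since $\|V\|\le2\sqrt d$ with probability $1-o(1)$, the proposition follows from \eqref{eq:dictionary}.\qed

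\medskip
For two clusters with a small weight $p_1$, maximize $\|X^\top w\|$ over unit vectors with at most $2p_1n$ non-zero entries. The noise contributes at most $\sqrt d+C_1\sqrt{p_1n\log(e/p_1)}$. The normalized indicator of the small cluster attains $\sqrt{(1+\alpha\beta(1-p_1)-o(1))d}$. For any fixed $\beta>0$ and all small enough $p_1$, the same argument shows that the maximizer has positive correlation. This is the fact used in Sec.~\ref{sec:limits}.

\paragraph{Evidence for Conjecture~\ref{conj:block}:}
The following is the block-sparse counterpart of the low-degree bounds in \cite{DKWB,LWB}. It is not used in the reductions.

\begin{proposition}
Let $\lambda<\lalg$ and $s^2/d\to\infty$. There is $c_4>0$ such that the likelihood ratio of the block-sparse mixture against pure noise, projected on polynomials of degree at most $c_4s^2/d$, has bounded $L^2$ norm under pure noise.
\end{proposition}

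\begin{proof}
For two independent copies $S,S'$ of the signal, the squared norm at degree $t_*$ is $\sum_{t\le t_*}\E\langle S,S'\rangle^t/t!$ \cite{KWB}. Here
\[
\langle S,S'\rangle=\beta\sqrt{n/d}\,\langle R_u,R_v\rangle,\qquad R_u=U^\top U'/\sqrt n,\qquad R_v=V_0^\top V_0'/\sqrt d .
\]
Let $R$ be $R_u$ or $R_v$, and let $\|M\|_F=1$. Then $\zeta=\langle M,R\rangle$ is a sum of independent centred terms of size $O(\sqrt d/s)$, with total variance at most one. Given $\varepsilon>0$, it follows that $\E e^{y\zeta}\le e^{(1+\varepsilon)y^2/2}$ for $y^2\le c_4s^2/d$, if $c_4$ is small enough.

Now use $|\zeta|^t\le(t/(ey))^t(e^{y\zeta}+e^{-y\zeta})$ with $y=\sqrt t$, and take a finite net of matrices $M$. This gives $\E\|R\|_F^t\le Ce^{\varepsilon t}(t/e)^{t/2}$ for $1\le t\le c_4s^2/d$. The matrices $R_u$ and $R_v$ are independent, and $t!\ge(t/e)^t$. So the $t$th term is at most $C^2(\beta\sqrt{n/d}\,e^{2\varepsilon})^t$. Since $\beta\sqrt\alpha<1$, the sum is bounded for small $\varepsilon$.
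\end{proof}

\end{document}
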